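\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newtheorem{prop}[theo]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Xb}{\overline X}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1.}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{\bf Separating the error distribution from the slope\\ in functional linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the functional linear model with scalar response when the slope, the error density and the covariate distribution are all unknown. It is shown to be asymptotically equivalent, in Le Cam's sense, to observing the errors themselves up to a common shift, together with a separate Gaussian regression for the slope. The slope only has to be bounded in norm. If the covariance eigenvalues decay like $k^{-\gamma}$ and the log-density has smoothness $r$, the equivalence holds for $\gamma(r-1)>3/2$. For $\gamma(r-1)<3/2$ no product of an experiment for the slope and an experiment for the error density is equivalent to the model. For $r>5/2$ summable eigenvalues suffice. As an application, every shift-invariant goodness-of-fit test carries over with its asymptotic level and power.
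\end{abstract}

\section{Introduction}

This paper is about the functional linear model $Y=\alpha+\ip X\beta+\eps$ with unknown slope $\beta$ and unknown error density $f$. We want to decide whether inference on these two infinite-dimensional parameters can be separated. The question comes from goodness-of-fit testing. Several methods for the slope were developed for Gaussian errors, see e.g.\ \citet{CZZ} or \citet{IK}, and for this reason \citet{NS} construct tests for the error distribution. Under rate and entropy conditions on the slope estimator they expand the empirical distribution function and the empirical characteristic function of the residuals. In the model with intercept both behave as for a centred sample of true errors, so the slope leaves no trace. This suggests a much more general statement: that the data consist of two unrelated parts, a sample of errors and a regression in which the shape of $f$ plays no role.

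We prove this statement for all decision problems with bounded loss, and we determine when it is true. The data can be converted into $n$ observations of the errors, up to a common shift, and $n$ observations of a \emph{Gaussian} functional linear model whose precision estimates the Fisher information of $f$. The conversion can be reversed, and its error in total variation tends to zero uniformly over a norm ball of slopes. It uses neither $f$ nor the covariate distribution. If $\log f$ has smoothness $r>5/2$, it works for any summable sequence of covariance eigenvalues. For eigenvalues of order $k^{-\gamma}$ the boundary is
\[
\gamma(r-1)=3/2 .
\]
Below it the two parameters cannot be separated by any product experiment. For Brownian covariates, for instance, the critical smoothness is $7/4$.

We give some details on the closest earlier results. Asymptotic equivalence for nonparametric models goes back to \citet{BL} and \citet{Nu}. \citet{Me} proves that the functional linear model with Gaussian errors and a smooth slope is equivalent to a white noise inverse problem. \citet{GN} allow non-Gaussian errors with a \emph{known} density, for an equidistant design on an interval. \citet{Ca} treats Gaussian errors with unknown variance and obtains an experiment with one component for the variance and one for the mean. \citet{CZ} allow unknown errors, but approximate the experiment of local medians and not that of the full data. We know of no global equivalence theorem in which the whole error density is a parameter. In $n^{-1/2}$-neighbourhoods of a finite-dimensional model the separation is classical and needs little more than finite Fisher information, see \citet{Bi} and, in terms of ranks, \citet{HW}. Our lower bound shows that the global statement needs more.

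The proofs use several known ideas. Arranging an artificial sample in the rank order of the data is due to \citet{BD}, and we analyse it with exchangeable pairs in the manner of \citet{Ch}. A related bound for the unordered sample alone is in \citet{HN}. The Gaussian approximation builds on the transport of \citet{LNP}, which is driven by a Stein kernel. We combine it with a triangular ordering of frequencies, a device that appears in other forms in \citet{Re} and \citet{Zh}. The passage from local to global results follows \citet{Nu}. The lower bound compares Bayes losses at the scale of their fluctuations, as in \citet{BZ}.

Section \ref{sec:model} contains the model and a first result on residuals. The equivalence is proved in Section \ref{sec:upper} and its failure in Section \ref{sec:lower}. Section \ref{sec:gof} draws the consequences for testing, and Section \ref{sec:concl} lists what remains open. Auxiliary lemmas are collected in the appendix.

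\section{Model, assumptions and distribution of residuals}\label{sec:model}

Let $\mathcal H$ be a separable Hilbert space. Fix $L\ge3$, $r\in(1,3]$ and a non-increasing summable sequence $\ell_k\ge0$ with $\ell_1>0$. Put $\bar r=r\wedge2$. We use the following assumptions.

\begin{itemize}
\item[\bf(M)] The pairs $(X_i,Y_i)\in\mathcal H\times\R$, $i=1,\dots,n$, are iid with $Y_i=\alpha+\ip{X_i}\beta+\eps_i$, and $\eps_i$ is independent of $X_i$.
\item[\bf(ab)] $|\alpha|\le L$ and $\|\beta\|\le L$.
\item[\bf(X)] $\|EX\|\le L$, the ordered eigenvalues of the covariance operator $\Gamma$ satisfy $\lambda_k\le\ell_k$, and $E\ip{X-EX}b^4\le L\ip b{\Gamma b}^2$ for all $b\in\mathcal H$.
\item[\bf(e)] The errors have mean zero, variance at most $L$ and a positive $C^1$ density $f$ with score $\psi_f=-f'/f$. If $r\le2$, then $|\psi_f(x)-\psi_f(y)|\le L|x-y|^{r-1}$ for $|x-y|\le1$. If $r>2$, then $|\psi_f'|\le L$ and $|\psi_f'(x)-\psi_f'(y)|\le L|x-y|^{r-2}$.
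\end{itemize}

The moment condition in (X) is standard, see \citet{YC}, and holds for all Gaussian covariates. The slope need not be identifiable. For suitable $L$, condition (e) holds with $r=3$ for the normal, logistic and centred skew-normal laws, and for Student laws with more than two degrees of freedom. We write $J_f=\int\psi_f^2f$ for the Fisher information.

Let $\Theta$ be the set of all $(\alpha,\beta,f,P_X)$ satisfying these assumptions. Constants $c,C>0$ depend only on $L$, $r$ and $(\ell_k)$. The symbols $\OP$ and $\oP$ are uniform over $\Theta$, and $n$ is always large enough. For $\omega(t)=\sum_k(\ell_k\wedge t)$ define $t_n>0$, $d_n$ and $b_n$ by
\[
nt_n^2=\omega(t_n),\qquad d_n=nt_n,\qquad b_n=n^{-1/(2r+1)} .
\]
Here $t_n$ is the prediction rate of ridge regression and $d_n\ge1$ is its effective dimension. Since $\omega(t)\to0$ as $t\to0$, we always have $\omega(t_n)\to0$ and $d_n=o(\sqrt n)$. If $\ell_k=k^{-\gamma}$ with $\gamma>1$, then $d_n\asymp n^{1/(\gamma+1)}$. Our main condition is
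\begin{itemize}
\item[\bf(C)] $d_n\,b_n^{2r-2}\log^6n\to0$.
\end{itemize}
It holds for every sequence $(\ell_k)$ if $r>5/2$. For $\ell_k=k^{-\gamma}$ it is equivalent to $\gamma(r-1)>3/2$.

Let $\mathcal E_n$ be the experiment of observing $(X_i,Y_i)_{i\le n}$. In the \emph{split experiment} $\mathcal G_n$ one observes $(X_i,e_i,Z_i)_{i\le n}$, where
\begin{equation}\label{split}
e_i=\alpha+\ip{\Xb_n}\beta+\eps_i,\qquad
Z_i=\ip{X_i-\Xb_n}\beta+\hat J^{-1/2}\zeta_i .
\end{equation}
The $\zeta_i$ are iid standard normal and independent of all covariates and errors. The statistic $\hat J=\hat J(e_1,\dots,e_n)$ is subject to the next condition. A function of a sample is called shift-invariant if it is unchanged when one constant is added to all entries.
\begin{itemize}
\item[\bf(J)] $\hat J$ is shift-invariant, takes values in a fixed compact subset of $(0,\infty)$, and $\hat J-J_f=\oP(d_n^{-1/2})$.
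\end{itemize}

\begin{rem}\rm
Given the covariates, the likelihood of $\mathcal G_n$ has two factors. The first is that of a location sample from $f$. The second is that of a Gaussian regression with known variance, and it does not contain $f$. Equivalence passes to subsets of $\Theta$. Hence the models with and without intercept in \citet{NS} are covered together. They differ in what is known about the single number $\alpha+\ip{\Xb_n}\beta$.
\end{rem}

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and let $H(P,Q)$ be the $L^2$-distance of the root densities. Then $\|P-Q\|\le H(P,Q)$, and $H^2$ is subadditive over products. We call two families $(P_\vartheta)$ and $(Q_\vartheta)$ \emph{linked with error} $\delta(\vartheta)$ if there are Markov kernels $\mathsf M,\mathsf M'$, free of $\vartheta$, with
\[
\|\mathsf MP_\vartheta-Q_\vartheta\|\vee\|\mathsf M'Q_\vartheta-P_\vartheta\|\le\delta(\vartheta).
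\]
The Le Cam distance $\Delta\in[0,1]$ is the infimum of $\sup_\vartheta\delta(\vartheta)$, see \citet{LY}. Errors add when links are composed. Bijections and sufficient statistics give links with error zero. If two experiments share some observations and are conditionally linked with error $\oP(1)$, then $\Delta\to0$.

We also use Le Cam's coupling bound. Let $P$ and $Q$ have densities $R$ and $R^*$ with respect to probability measures $P_0$ and $Q_0$, and let $(U,U^*)$ be a coupling of $P_0$ and $Q_0$. The conditional law of $U^*$ given $U$ maps $P$ to the law with $Q_0$-density $E[R(U)\mid U^*]$, and conversely. So if both conditional laws are free of the parameter, they form a link with error
\begin{equation}\label{coupling}
\tfrac12E|R(U)-R^*(U^*)| .
\end{equation}

We begin with a simple result on residuals, which will provide preliminary estimators.

\begin{prop}\label{prop:res}
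Assume (M), (X) and (e). Let $\hat\beta$ be independent of $(X_i,Y_i)_{i\in I}$ and put $h=\beta-\hat\beta$. Given $\hat\beta$, the law of $(Y_i-\ip{X_i}{\hat\beta})_{i\in I}$ is within total variation distance $C|I|^{1/2}\ip h{\Gamma h}^{\bar r/2}$ of an iid sample from $f(\cdot-\alpha-\ip{EX}h)$.
\end{prop}

\pf{Proposition \ref{prop:res}}
Let $\xi=\ip{X-EX}h$ and $\sigma^2=E\xi^2$. We may assume $\sigma\le1$. Up to the shift, the residuals are iid with density $q(y)=Ef(y-\xi)$. Write $\sqrt{f(\cdot-\xi)}=\sqrt f(1+\xi\psi_f/2)+r_\xi$. The triangle inequality in $L^2$ of the law of $\xi$ gives
\[
\big|\sqrt q-\sqrt f\,(1+\sigma^2\psi_f^2/4)^{1/2}\big|\le(Er_\xi^2)^{1/2}.
\]
By Lemma \ref{lem:f} and (X) we obtain $H(q,f)\le C\sigma^2+C(E|\xi|^{2\bar r})^{1/2}\le C\sigma^{\bar r}$.
\epf

\section{Equivalence to the split experiment}\label{sec:upper}

\begin{theo}\label{theo:upper}
Under (M), (ab), (X), (e) and (C) there is an estimator $\hat J$ satisfying (J), and for every such estimator
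\[
\Delta(\mathcal E_n,\mathcal G_n)\to0 .
\]
In particular this holds for every summable $(\ell_k)$ if $r>5/2$, and for $\ell_k=k^{-\gamma}$ if $\gamma(r-1)>3/2$.
\end{theo}

The proof has two local steps. The first moves the information on the slope into an artificial sample with a known law $\nu$. The second makes that sample Gaussian.

Let $\nu^f$ be the law of $\psi_f(\eps_1)$ and $W_2$ the quadratic Wasserstein distance. Put $\tau_n=C_1b_n^{\bar r-2}$, with $C_1$ from Lemma \ref{lem:f}. Let $\mathcal N_n$ be the set of centred laws $\nu$ on $\R$ that have variance in $[1/C_1,C_1]$, satisfy $\int e^{\vartheta a}\nu(da)\le C_1e^{C_1\vartheta^2}$ for all $\vartheta$, and have a Stein kernel $\tau$ with $|\tau|\le\tau_n$. The latter means that
\begin{equation}\label{stein}
\int a\phi(a)\,\nu(da)=\int\tau(a)\phi'(a)\,\nu(da)
\end{equation}
for all $\phi\in C^1$ such that $\phi$ and $\phi'$ grow at most exponentially. Write $\nu_\vartheta(da)=e^{\vartheta a-\Lambda(\vartheta)}\nu(da)$ for the tilted probability measures. For $|\vartheta|\le1$, their $\nu$-densities, the square roots of these, and the first two $\vartheta$-derivatives of both are bounded by $Ce^{2|a|}$. In particular $H(\nu_\vartheta,\nu_{\vartheta'})\le C|\vartheta-\vartheta'|$ on $[-1,1]$.

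Finally put $\kappa_n=n^{-1/4}+b_n^{r-1}\log^3n$ and $\rho_n=\omega(1/n)^{1/2}\to0$. Condition (C) implies
\begin{equation}\label{rates}
d_n\kappa_n^2\to0,\qquad nt_n^{\bar r}\to0,\qquad\tau_n^2\,\omega(t_n)\to0 .
\end{equation}
The first limit is clear, and so are the others for $r\ge2$. For $r<2$, (C) gives $t_n=o(b_n^3)$, so the last two expressions are $o(b_n^{r-1})$ and $o(b_n)$.

\subsection{Separating ranks from order statistics}

Euclidean norms are denoted by $|\cdot|$.

\begin{prop}\label{prop:rank}
Let $\nu\in\mathcal N_n$, and let $s:\R\to\R$ be measurable with level sets of Lebesgue measure zero. Let $g$ be a translate of a density $f$ satisfying (e), and let $\theta\in\R^m$ with $\sum_i\theta_i=0$. Put $\kappa=\|s-\psi_g\|_{L^2(g)}+W_2(\nu,\nu^f)$. Then
\[
\bigotimes_{i=1}^mg(\cdot-\theta_i)\qquad\text{and}\qquad g^{\otimes m}\otimes\bigotimes_{i=1}^m\nu_{\theta_i}
\]
are linked with error $C(\sum_i|\theta_i|^{2\bar r})^{1/4}+C\kappa|\theta|$, by kernels that depend only on $s$ and $\nu$.
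\end{prop}

\pf{Proposition \ref{prop:rank}}
We may assume $\sum_i|\theta_i|^{2\bar r}\le1$. Then $|\theta_i|\le1$ and
\begin{equation}\label{theta}
m^{-1/2}|\theta|^2\le\Big(\sum_i\theta_i^4\Big)^{1/2}\le\Big(\sum_i|\theta_i|^{2\bar r}\Big)^{1/2}\le1 .
\end{equation}

\emph{Step 1: an exponential family.} The law of $s$ under $g$ is continuous. So there is a function $a(y)$, non-decreasing in $s(y)$, that has law $\nu$ under $g$. Monotone couplings are optimal for $W_2$, whence $\|a-s\|_{L^2(g)}\le\kappa$ and $\|a-\psi_g\|_{L^2(g)}\le2\kappa$. The square root of $ge^{\theta_ia-\Lambda(\theta_i)}$ is within $C\theta_i^2$ of $\sqrt g(1+\theta_ia/2)$ in $L^2$. By Lemma \ref{lem:f}(ii), the squared Hellinger distance between this density and $g(\cdot-\theta_i)$ is at most $C(|\theta_i|^{2\bar r}+\kappa^2\theta_i^2)$. Within the asserted error we may thus suppose that the observations $y_i$ have densities $ge^{\theta_ia-\Lambda(\theta_i)}$. Write $E_\theta$ for expectation in this model, and $a_i=a(y_i)$.

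\emph{Step 2: the kernels.} Let $\pi_i$ be the rank of $s(y_i)$. Draw an independent iid sample of size $m$ from $\nu$, and let $a_i^*$ be its $\pi_i$-th smallest element. Let $y^*$ be a uniformly random reordering of $y$. For $\theta=0$ the ranks are uniform and independent of the unordered sample, so $(y^*,a^*)\sim g^{\otimes m}\otimes\nu^{\otimes m}$. For $\theta=0$ the conditional law of $y$ given $(y^*,a^*)$ is obtained by arranging $y^*$ so that its $s$-values are ordered like $a^*$, with ties broken at random. Neither kernel involves $g$.

The likelihood ratios are $R=\exp\sum_i(\theta_ia_i-\Lambda(\theta_i))$ and $R^*=Re^{-T}$, where
\[
T=\sum_i\theta_iu_i,\qquad u_i=a_i-a_i^* .
\]
Let $\phi$ be the identity truncated to $[-1,1]$. The error (\ref{coupling}) equals
\begin{equation}\label{rank1}
E_\theta(1-e^{-T})_+\le E_\theta(1\wedge|T|)\le\big(E_\theta[T\phi(T)]\big)^{1/2}.
\end{equation}

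\emph{Step 3: transpositions.} Since $\sum_i\theta_i=0$, we have $T=(2m)^{-1}\sum_{i,k}T_{ik}$ with $T_{ik}=(\theta_i-\theta_k)(u_i-u_k)$. Exchanging $y_i$ and $y_k$ preserves the law for $\theta=0$ and changes the sign of $T_{ik}$. It turns $T$ into $T'=T-T_{ik}$ and $R$ into $R'=Re^{-(\theta_i-\theta_k)(a_i-a_k)}$. Using $|R-R'|\le\frac12(R+R')|\log(R/R')|$ we obtain
\begin{align*}
E_\theta[T_{ik}\phi(T)]&=\tfrac12E_0\big[T_{ik}\big(R\phi(T)-R'\phi(T')\big)\big]\\
&\le\tfrac12(\theta_i-\theta_k)^2E_\theta\big[|u_i-u_k|\,(|a_i-a_k|+|u_i-u_k|)\big].
\end{align*}
With $w_i=|a_i|\vee|a_i^*|$, the last integrand is at most $5|u_i|e^{w_i+|a_k|}+5|u_k|e^{w_k+|a_i|}$. Exchanging $y_i$ with any $y_j$ shows, for $k\ne i$, that
\[
E_\theta\big[|u_i|e^{w_i+|a_k|}\big]\le E_\theta\big[|u_j|e^{3w_j}e^{3|a_i|+|a_k|}\big].
\]
Average over $j$ and apply the Cauchy--Schwarz inequality. As $\sum_{i,k}(\theta_i-\theta_k)^2=2m|\theta|^2$, this yields
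\begin{equation}\label{rank2}
E_\theta[T\phi(T)]\le C|\theta|^2(E_\theta\bar u^2)^{1/2},\qquad\bar u=\frac1m\sum_j|u_j|e^{3w_j}.
\end{equation}

\emph{Step 4: the bound for $\bar u$.} The interval between $a_j$ and $a_j^*$ contains an interval of length $1\wedge(|u_j|/2)$ on which $|x|\ge w_j-1$. Moreover $|u_j|\le2w_j$. Hence $|u_j|e^{3w_j}\le C|\int_{a_j}^{a_j^*}e^{4|x|}dx|$. The vectors $(a_j)$ and $(a_j^*)$ are ordered alike, so for their empirical distribution functions $F_m,F_m^*$ we get
\[
\bar u\le C\int e^{4|x|}\,|F_m(x)-F_m^*(x)|\,dx .
\]
The sub-Gaussian tails of $\nu$ give $\Var_\theta(F_m(x)-F_m^*(x))\le Ce^{-cx^2}/m$. The mean is $m^{-1}\sum_i(\nu_{\theta_i}-\nu)(-\infty,x]$. Its linear term in $\theta$ vanishes because $\sum_i\theta_i=0$, and the remainder is at most $Ce^{-cx^2}|\theta|^2/m$. By (\ref{theta}) and Minkowski's inequality, $(E_\theta\bar u^2)^{1/2}\le Cm^{-1/2}$. The assertion follows from (\ref{theta})--(\ref{rank2}).
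\epf

\subsection{Gaussian approximation}

We call the law of $x\in\mathcal H$ \emph{admissible} if $\Gamma_x=E[x\otimes x]$ satisfies
\[
E\ip xb^4\le8L\ip b{\Gamma_xb}^2\quad(b\in\mathcal H),\qquad
\tr\big(t\Gamma_x(\Gamma_x+t)^{-1}\big)\le2\omega(t)\quad(0<t\le\ell_1).
\]
Under (X) this holds for $(X_1-X_2)/\sqrt2$. It also holds for $X-x_0$ with any fixed $x_0$, by the interlacing of eigenvalues under a perturbation of rank one.

\begin{prop}\label{prop:gauss}
Let $\nu\in\mathcal N_n$ have variance $v$. Let $x_1,\dots,x_m$, $m\asymp n$, be iid with an admissible law. Let $\theta_i=\ip{x_i}h$ for a non-random $h$ with $\ip h{(\Gamma_x+t_n)h}=O(t_n)$. Given the $x_i$, the laws $\bigotimes_i\nu_{\theta_i}$ and $\bigotimes_iN(\theta_i,1/v)$ are linked with error
\[
\OP\big(\rho_n^{1/2}+\tau_n\,\omega(t_n)^{1/2}\big),
\]
uniformly in $\nu$, $h$ and the law of $x_1$. The kernels depend only on $n$, $\nu$ and the $x_i$.
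\end{prop}

\pf{Proposition \ref{prop:gauss}}
\emph{Step 1: interpolation.} In Steps 1 and 2 we work on $\mathcal V=\operatorname{span}(x_1,\dots,x_m)$ and replace $h$ by its projection onto $\mathcal V$. Let $\Sigma=\sum_ix_i\otimes x_i$. For $u\in[0,1]$ take independent $a_i\sim\nu$ and $N_u\sim N(0,D_u)$, where $D_u=v(u\Sigma+\rho_n)$, and put
\[
S_u=\sqrt{1-u}\sum_ia_ix_i+N_u,\qquad\Lambda_u=\log Ee^{\ip h{S_u}} .
\]
Let $p_u$ be the law of $S_u$. Write $E_{u,h}$ for expectation after tilting by $e^{\ip h{S_u}-\Lambda_u}$, and $p_{u,h}$ for the tilted law of $S_u$. Under the tilt the variables remain independent, with $a_i\sim\nu_{\sqrt{1-u}\,\theta_i}$ and $N_u\sim N(D_uh,D_u)$.

Append to each of the two experiments an independent $N(v\rho_nh,v\rho_n)$ vector $N$. Its law is within $(v\rho_n)^{1/2}\|h\|=O(\rho_n^{1/2})$ of a law free of $h$. In the first experiment $\sum_ia_ix_i+N$ is then sufficient and has law $p_{0,h}$. In the second, with observations $z_i$, the statistic $v\sum_iz_ix_i+N$ is sufficient and has law $p_{1,h}$. It remains to link $p_{0,h}$ and $p_{1,h}$.

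\emph{Step 2: transport.} Let $B_i$ be linear maps on $\mathcal V$, free of $h$, with $B_i+B_i^*=x_i\otimes x_i$. They are chosen in Step 3. Put
\[
c_i=v-\tau(a_i),\qquad B=\sum_ic_iB_i,\qquad V_u=B^*D_u^{-1}N_u .
\]
By (\ref{stein}), $Ec_i=0$ and $|c_i|\le2\tau_n$. For $\phi\in C_c^\infty(\mathcal V)$, (\ref{stein}) and Gaussian integration by parts give
\[
\frac d{du}E\phi(S_u)=\frac12\sum_iE\big[c_i\ip{x_i}{\nabla^2\phi(S_u)x_i}\big]
=E\tr\big(B\nabla^2\phi(S_u)\big)=E\ip{V_u}{\nabla\phi(S_u)} .
\]
So the weakly continuous curve $(p_u)$ solves the continuity equation with velocity field $w_u(y)=E[V_u\mid S_u=y]$. This field is a ratio of Gaussian convolutions with $D_u\succeq v\rho_n$. It is therefore locally bounded and locally Lipschitz, uniformly in $u$, and $\int_0^1\int\|w_u\|\,dp_u\,du<\infty$. Under these conditions the equation $\dot y_u=w_u(y_u)$, $y_0\sim p_0$, almost surely has a solution on $[0,1]$, and $y_u\sim p_u$ \citep[Proposition 8.1.8]{AGS}. We apply (\ref{coupling}) to $(y_0,y_1)$.

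Under the tilt, with a standard normal vector $\zeta$ independent of the $a_i$,
\[
\ip h{V_u}=\frac12\sum_ic_i\theta_i^2+\ip{D_u^{-1/2}Bh}\zeta .
\]
By (\ref{stein}) we have $\Lambda'(\vartheta)=\vartheta\int\tau\,d\nu_\vartheta$. Differentiating $\Lambda_u=\sum_i\Lambda(\sqrt{1-u}\,\theta_i)+\frac12\ip h{D_uh}$ therefore gives $\dot\Lambda_u=E_{u,h}\ip h{V_u}$. The likelihood ratio $R_u=e^{\ip h{y_u}-\Lambda_u}$ has derivative $R_u(\ip h{w_u(y_u)}-\dot\Lambda_u)$. The conditional Jensen inequality and $D_u\succeq vu(\Sigma+\rho_n)$ now yield
\begin{align}
E|R_1-R_0|&\le\int_0^1E_{u,h}\big|\ip h{V_u}-\dot\Lambda_u\big|\,du\nonumber\\
&\le\tau_n\Big(\sum_i\theta_i^4\Big)^{1/2}+C\int_0^1u^{-1/2}\Big(E_{u,h}\|(\Sigma+\rho_n)^{-1/2}Bh\|^2\Big)^{1/2}du.\label{flow}
\end{align}
The first term has the asserted order, because $E\sum_i\theta_i^4=O(nt_n^2)=O(\omega(t_n))$.

\emph{Step 3: choice of the $B_i$.} Divide the indices into two halves $I'$ and $I''$. We define $B_i$ for $i\in I'$ and bound their contribution to (\ref{flow}). The other half is treated symmetrically. Let $A=\rho_n+\sum_{j\in I''}x_j\otimes x_j$. Let $P_0$ be the spectral projection of $A$ for $(d_n,\infty)$, and $P_l$, $l\ge1$, the one for $(2^{-l}d_n,2^{1-l}d_n]$. Only finitely many are non-zero. Put
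\[
Q_l=\tfrac12P_l+\sum_{l'>l}P_{l'},\qquad B_ih=\sum_{l\ge0}\ip{x_i}{Q_lh}P_lx_i .
\]
Then $B_i+B_i^*=x_i\otimes x_i$. Since $A$ leaves $\mathcal V$ invariant, $B_i$ maps into $\mathcal V$ and vanishes on $\mathcal V^\perp$. So we can return to the original $h$.

Condition on $(x_j)_{j\in I''}$. By Lemma \ref{lem:cov} we may assume $n\Gamma_x\preceq CA$. With $\mathsf h=\|h\|^2+\ip h{Ah}/d_n=\OP(1)$ we then have
\begin{equation}\label{dyadic}
n\ip{Q_lh}{\Gamma_xQ_lh}\le C\ip{Q_lh}{AQ_lh}\le C2^{-l}d_n\mathsf h,\qquad l\ge0 .
\end{equation}
Since $A\preceq\Sigma+\rho_n$, it is enough to bound the sum of $\xi_i=c_iA^{-1/2}B_ih$, $i\in I'$. Take expectations over both $x_i$ and the tilted $a_i$. The $\xi_i$ are then iid, so $E\|\sum_i\xi_i\|^2\le Cn E\|\xi_i\|^2+Cn^2\|E\xi_i\|^2$.

The ranges of the $P_l$ are orthogonal, and $\sum_l2^{-l}A^{-1}P_l\preceq2(A+d_n)^{-1}$. The fourth moment condition and (\ref{dyadic}) thus give
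\begin{align*}
nE\|\xi_i\|^2&\le C\tau_n^2\sum_ln\ip{Q_lh}{\Gamma_xQ_lh}\tr(A^{-1}P_l\Gamma_x)\\
&\le C\tau_n^2\,\mathsf h\,\tr\big(d_n(A+d_n)^{-1}\Gamma_x\big)\le C\tau_n^2\,\mathsf h\,\omega(t_n).
\end{align*}
In the last step we used $A+d_n\succeq cn(\Gamma_x+t_n)$.

For the mean, note that $|E[c_i\mid x_i]|\le4\tau_n\|\nu_{\sqrt{1-u}\,\theta_i}-\nu\|\le C\tau_n|\theta_i|$. For any real random variable $U$ the Cauchy--Schwarz inequality gives $\|A^{-1/2}E[Ux_i]\|^2\le CEU^2/n$. Hence, again by (\ref{dyadic}),
\[
n^2\|E\xi_i\|^2\le C\tau_n^2\,n\sum_lE\big[\theta_i^2\ip{x_i}{Q_lh}^2\big]
\le C\tau_n^2\ip h{\Gamma_xh}\,d_n\mathsf h=O\big(\tau_n^2\,\mathsf h\,\omega(t_n)\big).
\]
Both bounds are uniform in $u$. By Fubini's theorem and the inequalities of Jensen and Markov, the integral in (\ref{flow}) is $\OP(\tau_n\omega(t_n)^{1/2})$.
\epf

\subsection{From the local to the global result}

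\pf{Theorem \ref{theo:upper}}
Lemma \ref{lem:score} and (\ref{rates}) provide an estimator satisfying (J). Divide the sample into halves $I_1$ and $I_2$. For a half $I$ let $\mathcal E(I)$ be the corresponding part of $\mathcal E_n$. Let $\mathcal G(I)$ be the experiment (\ref{split}) for $i\in I$, with the mean $\Xb_I$ in place of $\Xb_n$. Its precision $\hat J_I$ is the estimator of Lemma \ref{lem:score}, computed from the first half of $(e_i)_{i\in I}$.

\emph{Step 1: preliminary estimators.} In each of $\mathcal E(I)$ and $\mathcal G(I)$ there is a randomized statistic $(x_0,\hat\beta,s,\nu)$, with $s$ and $\nu$ as in Proposition \ref{prop:rank}, such that
\begin{equation}\label{pilot}
\begin{gathered}
\ip h{(\Gamma+t_n)h}=\OP(t_n),\qquad\ip{x_0-EX}h=\oP(n^{-1/2}),\\
\|s-\psi_g\|_{L^2(g)}+W_2(\nu,\nu^f)=\OP(\kappa_n).
\end{gathered}
\end{equation}
Here $h=\beta-\hat\beta$ and $g=f(\cdot-\alpha-\ip{EX}h)$. Take $x_0=\Xb_I$.

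In $\mathcal E(I)$, compute $\hat\beta$ from the first half of $I$ by Lemma \ref{lem:slope}. By Proposition \ref{prop:res} and (\ref{rates}), the residuals of the second half are conditionally within $\oP(1)$ of an iid sample from $g$. The shift in $g$ is $\OP(1)$, so Lemma \ref{lem:score} gives $s$ and $\nu$.

In $\mathcal G(I)$, compute $\hat\beta$ from $(X_i,Z_i)_{i\in I}$. Given $\hat\beta$ and the covariates, the variables $e_i-\ip{\Xb_I}{\hat\beta}$ of the second half are iid from $g(\cdot-\ip{\Xb_I-EX}h)$. This further shift is $\oP(n^{-1/2})$ by Lemma \ref{lem:slope}, and Lemma \ref{lem:score} applies as before.

\emph{Step 2: converting one half.} Suppose that a statistic with property (\ref{pilot}) is available from data independent of the half $I$, and let $m=|I|$. Condition on these data and on $(X_i)_{i\in I}$. Put $\theta_i=\ip{X_i-\Xb_I}h$ and $\theta_i'=\ip{X_i-x_0}h$. Both differ from $\ip{X_i-EX}h$ by constants of order $\oP(n^{-1/2})$. By (X), (\ref{pilot}) and (\ref{rates}),
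\[
|\theta|^2=\OP(d_n),\qquad\sum_i|\theta_i|^{2\bar r}=\OP(nt_n^{\bar r})=\oP(1).
\]
The residuals $Y_i-\ip{X_i}{\hat\beta}$, $i\in I$, have the first law in the chain
\begin{align*}
\bigotimes_ig(\cdot-\ip{X_i-EX}h)&\approx\bigotimes_ig(\cdot-\theta_i)
\ \leftrightarrow\ g^{\otimes m}\otimes\bigotimes_i\nu_{\theta_i}
\ \approx\ g^{\otimes m}\otimes\bigotimes_i\nu_{\theta_i'}\\
&\leftrightarrow g^{\otimes m}\otimes\bigotimes_iN(\theta_i',1/v)\\
&\approx f(\cdot-\alpha-\ip{\Xb_I}h)^{\otimes m}\otimes\bigotimes_iN(\theta_i,1/v).
\end{align*}
Each $\approx$ only moves the parameters by constants of order $\oP(n^{-1/2})$, so the total variation distance is $\oP(1)$. The two arrows are the links of Propositions \ref{prop:rank} and \ref{prop:gauss}, the latter with $x_i=X_i-x_0$. Their errors are $\oP(1)$ by (\ref{rates}). The kernels are built from sorting, spectral projections, flows and conditional laws, and $\nu$ ranges over a countable set. So they can be chosen jointly measurable in the conditioning variables.

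Denote the last observations in the chain by $(y_i^*,z_i)$, and apply the bijection
\[
e_i=y_i^*+\ip{\Xb_I}{\hat\beta},\qquad Z_i=\ip{X_i-\Xb_I}{\hat\beta}+(v/\hat J_I)^{1/2}z_i .
\]
The $e_i$ have the law required in $\mathcal G(I)$. Given them, the law of $(Z_i)$ is within $|v^{1/2}-\hat J_I^{1/2}|\,|\theta|=\OP(\kappa_nd_n^{1/2})=\oP(1)$ of the required one. Using Steps 1 and 2 twice, we find that the experiments
\[
\mathcal E_n=\mathcal E(I_1)\otimes\mathcal E(I_2),\qquad\mathcal E(I_1)\otimes\mathcal G(I_2),\qquad\mathcal G(I_1)\otimes\mathcal G(I_2)
\]
are asymptotically equivalent.

\emph{Step 3: merging the halves.} We change one half $I$ at a time by a bijection, with $\hat\beta$ computed by Lemma \ref{lem:slope} from the current $(X_i,Z_i)$ of the other half. This estimator uses only differences, and all precisions are shift-invariant. Hence $h=\beta-\hat\beta$ is independent of $(X_i)_{i\in I}$.

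First, for each half, add $\ip{\Xb_n-\Xb_I}{\hat\beta}$ to the $e_i$ and subtract it from the $Z_i$. This replaces $\Xb_I$ by $\Xb_n$, up to shifts of size $|\ip{\Xb_n-\Xb_I}h|=\oP(n^{-1/2})$. Given the covariates and the other half, these cost $\oP(1)$ in total variation.

Second, for each half, replace $Z_i$ by
\[
\ip{X_i-\Xb_n}{\hat\beta}+(\hat J_I/\hat J)^{1/2}\big(Z_i-\ip{X_i-\Xb_n}{\hat\beta}\big).
\]
This changes the precision to $\hat J$. Given all other observations, the error is at most
\[
|\hat J_I^{1/2}-\hat J^{1/2}|\Big(\sum_{i\in I}\ip{X_i-\Xb_n}h^2\Big)^{1/2}=\oP(d_n^{-1/2})\,\OP(d_n^{1/2})=\oP(1).
\]
We have arrived at $\mathcal G_n$.
\epf

\section{Non-equivalence for rough error densities}\label{sec:lower}

Up to a logarithm, (C) compares the effective dimension of the slope with the squared error of estimating the score. The next result shows that this comparison is necessary.

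\begin{theo}\label{theo:lower}
Let $\dim\mathcal H=\infty$ and $\ell_k=k^{-\gamma}$, where $\gamma>1$ and $\gamma(r-1)<3/2$. Let $\mathcal E_n^0$ be the restriction of $\mathcal E_n$ to $\alpha=0$ and to one centred Gaussian covariate law with $ck^{-\gamma}\le\lambda_k\le k^{-\gamma}$.
\begin{itemize}
\item[(i)] For every $\hat J$ satisfying (J) we have $\Delta(\mathcal E_n,\mathcal G_n)\to1$.
\item[(ii)] For arbitrary experiments $\mathcal A_n$ indexed by $\beta$ and $\mathcal B_n$ indexed by $f$,
\[
\liminf_{n\to\infty}\Delta(\mathcal E_n^0,\mathcal A_n\otimes\mathcal B_n)\ge1/3 .
\]
\end{itemize}
\end{theo}

\pf{Theorem \ref{theo:lower}}
Let $\mathcal A_n^0$ be the regression with standard normal errors, and $\mathcal B_n^0$ the observation of an iid sample $e=(e_1,\dots,e_n)$ from $f$. We construct a prior and an event $\Omega_n$, defined in terms of parameters and data. Its probability tends to one for data from $\mathcal E_n^0$. It tends to zero for data produced from $\mathcal A_n^0\otimes\mathcal B_n^0$ by any sequence of Markov kernels.

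\emph{Step 1: the prior.} Note that $r<5/2$. Put
\[
M=\lceil n^{1/(2r+1)}\rceil,\qquad K=\lceil nM^{-3}\log n\rceil\asymp M^{2r-2}\log n,\qquad N=K\wedge M .
\]
The assumption on $\gamma$ gives $K^{\gamma+1}=o(n)$. Let $\xi_i\sim N(0,I_K)$ consist of the first $K$ standardized principal component scores of $X_i$. For $z\sim N(0,I_K)$ choose $\beta$ in the span of the first $K$ eigenvectors such that $\ip{X_i}\beta=\ip{\xi_i}z/\sqrt n$. Then $E\|\beta\|^2\le CK^{\gamma+1}/n$, so (ab) holds with prior probability tending to one.

Let $\varphi$ be the standard normal density. Let $\chi\in C_c^\infty(0,1)$ be non-zero and orthogonal to $1,y,y^2$, and put $\chi_j(y)=\chi(My-j+1)$. For $\eta$ uniform on $\{-1,1\}^M$ and independent of $z$, set
\[
f_\eta=\varphi+\delta M^{-r}\sum_{j=1}^M\eta_j\chi_j .
\]
This density has mean zero and variance one. For $k\le3$ the $k$-th derivative of $\log(f_\eta/\varphi)$ is $O(\delta M^{k-r})$. Hence (e) holds for a small fixed $\delta>0$. With $q_j(y)=-\chi_j'(y)-y\chi_j(y)$ we have
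\begin{equation}\label{scorepert}
\psi_{f_\eta}(y)-y=\delta M^{-r}\sum_j\eta_jq_j(y)/f_\eta(y).
\end{equation}

The likelihood of $\mathcal B_n^0$ factorizes over the supports of the $\chi_j$. So the $\eta_j$ are independent given $e$, with means
\[
\hat\eta_j(e)=\tanh\Big(\frac12\sum_i\log\frac{\varphi+\delta M^{-r}\chi_j}{\varphi-\delta M^{-r}\chi_j}(e_i)\Big).
\]
Let $V_n=M^{-1}E|\eta-\hat\eta(e)|^2$. Changing one sign moves the law of $e$ by at most $C\delta$ in Hellinger distance. Thus $V_n\ge1/4$ if $\delta$ is small.

Changing one $e_i$ changes $|\eta-\hat\eta(e)|^2$ by $O(M^{-r})$. By the Efron--Stein inequality its variance given $\eta$ is $O(nM^{-2r})=O(M)$. Its mean given $\eta$ is a sum of bounded functions of the single $\eta_j$. Therefore
\begin{equation}\label{conc}
\Var\big(|\eta-\hat\eta(e)|^2\big)\le CM .
\end{equation}

\emph{Step 2: the event.} Let $Y=(Y_1,\dots,Y_n)$ and $u_0=Y/\sqrt n$. For $1\le j\le M$ let $u_j$ be the vector $(q_j(Y_i))_{i\le n}$ scaled to length one, or zero if it vanishes. These $M$ vectors have disjoint supports. Define
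\[
g_j=\sum_iu_{ji}\xi_i,\qquad G=\frac{(g_1,\dots,g_M)}{\sqrt{K\vee M}}\in\R^{K\times M},\qquad
\tilde\eta=\eta-\hat\eta(Y),\qquad\tilde z=\sqrt2\Big(z-\frac{g_0}2\Big).
\]
Put $D=|\tilde\eta-G^\top\tilde z|^2$ if $K\ge M$, and $D=|G\tilde\eta-\tilde z|^2$ if $K<M$. Let $\Omega_n$ be the event that
\begin{gather}
\|G\|_{\rm op}\le3,\qquad\sum_{j=1}^M\big||g_j|^2-K\big|\le M\sqrt K\log^{1/4}n,\label{ev1}\\
D\le N(1+V_n)-\sqrt N\log^{1/3}n .\label{ev2}
\end{gather}
We shall use that the singular values of a standard Gaussian $k\times l$ matrix, $k\ge l$, lie within $\sqrt l+\OP(1)$ of $\sqrt k$ \citep[Theorem II.13]{DS}.

\emph{Step 3: data from $\mathcal E_n^0$.} Write $\vartheta=z/\sqrt n$ and $\psi=\psi_{f_\eta}$, and let $\varphi_K$ be the $N(0,I_K)$ density. The pair $(\xi_i,Y_i)$ has density $\varphi_K(\xi)f_\eta(y-\ip\xi\vartheta)$. Compare this with $f_\eta(y)\varphi_K(\xi-\psi(y)\vartheta)$. For $|\vartheta|\le1$, Lemma \ref{lem:f} shows that both square roots are within $C|\vartheta|^{\bar r}$ of $\sqrt{\varphi_Kf_\eta}\,(1+\psi(y)\ip\xi\vartheta/2)$ in $L^2$. Since $1<r<5/2$,
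\[
\sqrt n\,|\vartheta|^{\bar r}=\OP\big(M^{r+1/2-3\bar r/2}\log n\big)=\oP(1).
\]
So we may assume that the $Y_i$ are iid from $f_\eta$, independent of $z$, and that $\xi_i=\Psi_iz/\sqrt n+\xi_i'$. Here $\Psi_i=\psi(Y_i)$ and the $\xi_i'$ are independent standard normal vectors. Then (\ref{conc}) gives $|\tilde\eta|^2=MV_n+\OP(\sqrt M)$.

Given $\eta$, the sum $\sum_iq_j(Y_i)^2$ has mean of order $nM$ and variance $O(nM^3)$. As $M^2=o(n)$, with probability tending to one it is of order $nM$ for all $j$. By (\ref{scorepert}) this implies
\begin{equation}\label{signal}
cM\le\eta_j\ip{\Psi-Y}{u_j}\le CM,\qquad j=1,\dots,M .
\end{equation}
Let $p_j=\ip\Psi{u_j}/\sqrt n$ and $p=(p_1,\dots,p_M)^\top$. Integration by parts gives $\int yq_jf_\eta=O(1/M)$, so that $E(\sum_iY_iq_j(Y_i))^2\le C(nM+n^2M^{-2})$. Together with (\ref{signal}) we get
\begin{equation}\label{psmall}
|p|^2=\OP(M^3/n+M^{-2}).
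\end{equation}
Also $p_0$ and $|u_0|^2$ equal $1+\OP(n^{-1/2})$.

Given $(\eta,Y)$, the $K$ rows of the matrix $(\tilde z,g_1,\dots,g_M)$ are iid centred Gaussian vectors. The first entry has variance
\[
\sigma_0^2=\tfrac12\big((2-p_0)^2+|u_0|^2\big)=1+\OP(n^{-1/2}).
\]
The other entries have covariance matrix $I_M+pp^\top$. In view of (\ref{psmall}), $K\le CM^3\log n$ and Markov's inequality, (\ref{ev1}) therefore holds with probability tending to one. The covariances between the first entry and the others form a vector $\sigma\in\R^M$ with
\[
\sigma_j=\frac{\ip{(2-p_0)\Psi-Y}{u_j}}{\sqrt{2n}}=\frac{\ip{\Psi-Y}{u_j}+\oP(1)}{\sqrt{2n}},
\]
uniformly in $j$. Now use (\ref{signal}) and $\eta_j\tilde\eta_j\ge\tilde\eta_j^2/2$. With probability tending to one,
\begin{equation}\label{gain}
\ip\sigma{\tilde\eta}\ge cM^2/\sqrt n,\qquad|\sigma|^2\le CM^3/n .
\end{equation}

If $K<M$, then given $(\eta,Y)$ the statistic $D$ is a $\chi^2_K$ variable multiplied by
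\[
\sigma_0^2+\big(|\tilde\eta|^2+\ip p{\tilde\eta}^2\big)/M-2\ip\sigma{\tilde\eta}/\sqrt M .
\]
If $K\ge M$, then given $(\eta,Y,\tilde z)$ the vector $G^\top\tilde z$ is Gaussian. Its mean is $w=\sigma|\tilde z|^2/(\sigma_0^2\sqrt K)$, and its covariance is at most $(|\tilde z|^2/K)(I_M+pp^\top)$, where $|\tilde z|^2/K=1+\OP(K^{-1/2})$. Thus $D\le|\tilde\eta-w|^2+M+\OP(\sqrt M)$. In both cases (\ref{psmall}), (\ref{gain}) and $KM^3/n\sim\log n$ give
\[
D\le N(1+V_n)-c\sqrt{N\log n}+\OP(\sqrt N).
\]
Hence the probability of $\Omega_n$ tends to one.

\emph{Step 4: data produced from $\mathcal A_n^0\otimes\mathcal B_n^0$.} Condition on the input and the output of the kernel, and suppose that the output satisfies (\ref{ev1}). The output does not change the posterior. So $\tilde\eta$ and $\tilde z$ are independent. The coordinates of $\tilde\eta$ are independent and bounded, with variances $v_j=\Var(\eta_j\mid e)\le1$. By (\ref{conc}), $\sum_jv_j=MV_n+\OP(\sqrt M)$. The vector $\tilde z$ is Gaussian with covariance $2(I_K+\hat\Sigma)^{-1}$, where $\hat\Sigma$ is the empirical second moment matrix of the input scores. This covariance equals $I_K+\OP(\sqrt{K/n})$ in operator norm, and $N\sqrt{K/n}\to0$.

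Write $D=|U+b|^2$, where $U\in\R^N$ is conditionally centred and $b$ is conditionally fixed. The vector $U$ is the image, under a matrix of bounded norm and rank at most $N$, of independent centred variables with bounded fourth moments. So $|U|^2$ has conditional variance $O(N)$. Up to $\oP(1)$, its conditional mean is
\[
\sum_jv_j+\frac1K\sum_j|g_j|^2\quad\text{if }K\ge M,\qquad\frac1M\sum_jv_j|g_j|^2+K\quad\text{if }K<M .
\]
By (\ref{ev1}) both expressions equal $N(1+V_n)+\OP(\sqrt N\log^{1/4}n)$. If $b\ne0$, then $|U+b|^2\ge|U|^2-\ip U{b/|b|}^2$, and the last square has bounded conditional mean. Thus $D\ge N(1+V_n)-\OP(\sqrt N\log^{1/4}n)$. Comparing with (\ref{ev2}), the probability of $\Omega_n$ tends to zero.

\emph{Step 5: conclusion.} Steps 3 and 4 show that every kernel from $\mathcal A_n^0\otimes\mathcal B_n^0$ to $\mathcal E_n^0$ has an error whose prior average tends to one. In particular $\Delta(\mathcal E_n^0,\mathcal A_n^0\otimes\mathcal B_n^0)\to1$.

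For (i), keep the covariates and $e$ from $\mathcal A_n^0\otimes\mathcal B_n^0$, and multiply the Gaussian responses by $\hat J(e)^{-1/2}$. Under the prior this reproduces $\mathcal G_n$ with error $\OP(\sqrt{K/n}+|\hat J-1|\sqrt K)$. By (\ref{scorepert}),
\[
J_{f_\eta}-1=\int(\psi(y)-y)^2f_\eta(y)\,dy=O(K^{-1}\log n).
\]
Since $K=o(d_n)$, condition (J) shows that the error is $\oP(1)$. So every kernel from $\mathcal G_n$ to $\mathcal E_n$ also has maximal error tending to one.

For (ii), let $\Delta_n=\Delta(\mathcal E_n^0,\mathcal A_n\otimes\mathcal B_n)$. Restricting to $f=\varphi$ gives $\Delta(\mathcal A_n,\mathcal A_n^0)\le\Delta_n$. Restricting to $\beta=0$ gives $\Delta(\mathcal B_n,\mathcal B_n^0)\le\Delta_n$. Hence $3\Delta_n\ge\Delta(\mathcal E_n^0,\mathcal A_n^0\otimes\mathcal B_n^0)\to1$.
\epf

\section{Goodness-of-fit testing}\label{sec:gof}

Let $\phi_n:\R^n\to[0,1]$ be shift-invariant tests designed for iid samples. Examples are the Cram\'er--von Mises and characteristic function statistics of \citet{NS} applied to centred observations, the Shapiro--Wilk and Anderson--Darling tests of normality, and tests based on density estimators. No expansion of the test statistic is needed below.

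\begin{cor}\label{cor}
Assume (M), (ab), (X) and (e). The following statements hold uniformly over $\Theta$ and over all shift-invariant tests.
\begin{itemize}
\item[(i)] Under (C) there are randomized statistics $\tilde e,\tilde Z\in\R^n$, not depending on the test, such that $E\phi_n(\tilde e)=E\phi_n(\eps_1,\dots,\eps_n)+o(1)$ and such that (ii) holds.
\item[(ii)] Let $\mathcal C_n(X,Z,J)$ be confidence sets for $\beta$ in the Gaussian model $Z_i=\ip{X_i-\Xb_n}\beta+J^{-1/2}\zeta_i$. Suppose that their coverage is at least $1-q-o(1)$, uniformly over $\Theta$ and over $J$ in compact subsets of $(0,\infty)$. Then
\[
E\big[\phi_n(\tilde e)\,I\{\beta\in\mathcal C_n(X,\tilde Z,\hat J(\tilde e))\}\big]\ge(1-q)\,E\phi_n(\tilde e)-o(1),
\]
and the same holds for $1-\phi_n$.
\item[(iii)] Suppose only that $nt_n^{\bar r}\to0$, which is automatic for $r\ge2$. Then there is $m=o(n)$ such that, for the ridge estimator $\hat\beta$ of Lemma \ref{lem:slope} based on the first $m$ observations,
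\[
E\phi_{n-m}\big((Y_i-\ip{X_i}{\hat\beta})_{i>m}\big)=E\phi_{n-m}\big((\eps_i)_{i>m}\big)+o(1).
\]
\end{itemize}
\end{cor}

\pf{Corollary \ref{cor}}
Let $(\tilde e,\tilde Z)$ be the output of the kernel constructed for Theorem \ref{theo:upper}, which leaves the covariates unchanged. Up to $o(1)$ all expectations can be computed in $\mathcal G_n$. There $\phi_n(e)$ and $\hat J$ are functions of the errors, which are independent of the $X_i$ and $\zeta_i$. This gives (i), and conditioning on the errors gives (ii). For (iii), $mt_m^{\bar r}\to0$ allows us to choose $m=o(n)$ with $nt_m^{\bar r}\to0$. Now apply Lemma \ref{lem:slope} with $m$ in place of $n$, and Proposition \ref{prop:res}.
\epf

For $\beta=0$ the responses are a shifted error sample. So no test in the functional linear model has smaller worst-case error probabilities than the best test for such a sample. By (i), the performance of every shift-invariant test for that problem is attained, whatever its detection rate. By (ii), Gaussian confidence sets applied to $\tilde Z$ keep their coverage conditionally on either outcome of a test of normality, as long as that outcome has non-vanishing probability.

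\section{Conclusion and future work}\label{sec:concl}

The functional linear model with unknown error density splits into a sample of errors and a Gaussian regression when $\gamma(r-1)>3/2$. It admits no such splitting when $\gamma(r-1)<3/2$. We have not decided the boundary case $\gamma(r-1)=3/2$. Corollary \ref{cor}(iii) shows that testing for the error distribution alone can remain possible below the boundary.

Our assumptions are not nested with those of \citet{NS}. We need no entropy condition and no convergence of the slope estimator in norm, but we impose a fourth moment condition and smoothness of $\log f$. The flow in Proposition \ref{prop:gauss} serves to compare experiments and is not proposed as an algorithm. The procedure in Corollary \ref{cor}(iii) and the rank transformation are explicit, though we have not studied them in finite samples.

Proposition \ref{prop:rank} does not involve the design. An extension to dependent covariates would therefore mainly require new versions of Proposition \ref{prop:gauss} and of the preliminary estimators. With heteroscedastic errors the ranks are no longer uniform, and a different construction would be needed.

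\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem:f}
Let $f$ satisfy (e) and write $\psi=\psi_f$.
\begin{itemize}
\item[(i)] $\int e^{\vartheta\psi}f\le Ce^{C\vartheta^2}$, $\int\psi f=0$, $\int y\psi f=1$ and $1/L\le J_f\le C$.
\item[(ii)] $\|\sqrt{f(\cdot-\vartheta)}-\sqrt f(1+\vartheta\psi/2)\|_2\le C|\vartheta|^{\bar r}$ and $H(f(\cdot-\vartheta),f)\le C|\vartheta|$ for all $\vartheta\in\R$.
\item[(iii)] For a large enough constant $C_1$ there is $\nu\in\mathcal N_n$ with $W_2(\nu,\nu^f)\le Cb_n^{r-1}$.
\end{itemize}
\end{lemma}

\pf{Lemma \ref{lem:f}}
Condition (e) gives $|\psi(y+u)-\psi(y)|\le2L(|u|^{\bar r-1}+|u|)$ for all $u$. Hence
\begin{equation}\label{logf}
|\log f(y-\vartheta)-\log f(y)-\vartheta\psi(y)|\le C(|\vartheta|^{\bar r}+\vartheta^2).
\end{equation}
Exponentiating and integrating proves the first claim of (i), and thus $J_f\le C$. If a function and its derivative are both integrable, the derivative has integral zero. Applied to $f$ and $yf$, this gives the two identities. The Cauchy--Schwarz inequality then gives $J_f\ge1/L$.

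For $|\vartheta|\le1$, (\ref{logf}) shows $\sqrt{f(\cdot-\vartheta)}=\sqrt fe^{\vartheta\psi/2}(1+O(|\vartheta|^{\bar r}))$, and (ii) follows from (i). For $|\vartheta|>1$ it follows from the triangle inequality.

For (iii) let first $r>2$. Integrating the derivative of $f\phi(\psi)$ shows that $\nu^f$ has the Stein kernel $E[\psi'(\eps_1)\mid\psi(\eps_1)]$, which is bounded by $L$. So $\nu^f\in\mathcal N_n$.

If $r\le2$, convolve $\log f$ with a smooth symmetric probability kernel scaled to $[-b_n,b_n]$, exponentiate and normalize. By (\ref{logf}) and (e), the resulting density $\tilde f$ and its score $\tilde\psi$ satisfy
\[
|\tilde f/f-1|\le Cb_n^r,\qquad|\tilde\psi-\psi|\le Cb_n^{r-1},\qquad|\tilde\psi'|\le Cb_n^{r-2}.
\]
Let $\nu$ be the law of $\tilde\psi$ under $\tilde f$. As before it is centred and sub-Gaussian, and it has a Stein kernel bounded by $Cb_n^{r-2}$. A maximal coupling of $f$ and $\tilde f$ gives
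\[
W_2(\nu,\nu^f)\le Cb_n^{r-1}+\Big(2\int\psi^2|f-\tilde f|\Big)^{1/2}\le Cb_n^{r-1}.
\]
In particular the variance of $\nu$ is $J_f+o(1)$.
\epf

The next proof is the truncation argument of \citet{KM}.

\begin{lemma}\label{lem:cov}
Let $x_1,\dots,x_m$, $m\asymp n$, be iid with an admissible law. Then, with probability tending to one uniformly in that law, $\rho_n+\sum_ix_i\otimes x_i\succeq cn\Gamma_x$.
\end{lemma}

\pf{Lemma \ref{lem:cov}}
It suffices to consider $b$ with $\ip b{\Gamma_xb}=1$. If $\|b\|^2>n/\rho_n$ there is nothing to prove. The remaining $b$ satisfy $\ip b{(\Gamma_x+t)b}\le2$ with $t=\rho_n/n$. The function $\phi(u)=u^2\wedge16L$ is Lipschitz and $\phi(u)\ge u^2-u^4/(16L)$. Hence $E\phi(\ip{x_1}b)\ge1/2$. Symmetrization with random signs $\varsigma_i$ and the contraction inequality give
\begin{align*}
E\sup_b\Big|\frac1m\sum_i\phi(\ip{x_i}b)-E\phi(\ip{x_1}b)\Big|
&\le CE\Big\|(\Gamma_x+t)^{-1/2}\frac1m\sum_i\varsigma_ix_i\Big\|\\
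&\le C\Big(\frac{\omega(t)}{nt}\Big)^{1/2}\le C\rho_n^{1/2}.
\end{align*}
So $\sum_i\ip{x_i}b^2\ge m/4$ for all these $b$, with probability tending to one.
\epf

\begin{lemma}\label{lem:slope}
Assume (ab) and (X). Let $Y_i'=\alpha'+\ip{X_i}\beta+\eps_i'$ for $i\le m\asymp n$, where $\alpha'$ is any random variable. Let the $\eps_i'$ be centred, uncorrelated, of bounded variance and jointly independent of the covariates. There is an estimator $\hat\beta$, depending only on differences of observations, such that $h=\beta-\hat\beta$ satisfies $\ip h{(\Gamma+t_n)h}=\OP(t_n)$. Moreover $\ip{\Xb_I-EX}h=\oP(n^{-1/2})$ for every non-random index set with $|I|\asymp n$.
\end{lemma}

\pf{Lemma \ref{lem:slope}}
Put $x_i=(X_{2i}-X_{2i-1})/\sqrt2$, and define $y_i$ and $\eps_i''$ from $Y'$ and $\eps'$ in the same way. Let $S=\sum_ix_i\otimes x_i$ and $\hat\beta=(S+d_n)^{-1}\sum_iy_ix_i$. Then $(S+d_n)h=d_n\beta-\sum_i\eps_i''x_i$. As $d_n\ge\rho_n$, Lemma \ref{lem:cov} gives $S+d_n\succeq cn(\Gamma+t_n)$ with probability tending to one. On this event
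\[
cn\ip h{(\Gamma+t_n)h}\le\ip h{(S+d_n)h}\le2d_nL^2+\frac Cn\Big\|(\Gamma+t_n)^{-1/2}\sum_i\eps_i''x_i\Big\|^2 .
\]
The last term has expectation at most $C\omega(t_n)/t_n=Cd_n$, which proves the first claim. The second follows from
\[
n\ip{\Xb_I-EX}h^2\le n\|(\Gamma+t_n)^{-1/2}(\Xb_I-EX)\|^2\ip h{(\Gamma+t_n)h}=\OP(d_nt_n)
\]
and $d_nt_n=\omega(t_n)\to0$.
\epf

\begin{lemma}\label{lem:score}
Let $e_1,\dots,e_m$, $m\asymp n$, be iid from $g=f(\cdot-\mu)$, where $f$ satisfies (e). There are randomized statistics $s$ and $\nu$ such that the level sets of $s$ are null, $\nu$ lies in a fixed countable subset of $\mathcal N_n$, and
\[
\|s-\psi_g\|_{L^2(g)}+W_2(\nu,\nu^f)=\OP(\kappa_n),
\]
uniformly for $\mu$ in any bounded set. There is also a shift-invariant $\hat J\in[1/C_1,C_1]$ with $\hat J-J_f=\OP(\kappa_n)$.
\end{lemma}

\pf{Lemma \ref{lem:score}}
Write $\psi=\psi_g$ and $b=b(y)=b_n(1+|y|)^{1/2}$. Let $N_-$ and $N_+$ count the observations of the first half of the sample in $(y-b,y]$ and $(y,y+b]$. Let $p_\pm$ be the probabilities of these intervals, and put $N=N_-+N_+$ and $p=p_-+p_+$. Define $s(y)$ as $2(N_--N_+)/(bN)$ truncated to $[-\log n,\log n]$, and as zero if $N=0$.

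Consider $y$ with $|\psi(y)|\le\log n$ and $b\log n\le1$. For $|u|\le b$, condition (e) gives $g(y+u)\asymp g(y)$ and
\[
g(y+u)/g(y)=1-\psi(y)u+q(y)u^2+O(|u|^r\log^3n),
\]
where $q=0$ for $r\le2$ and $q=(\psi^2-\psi')/2$ for $r>2$. Hence $p\asymp bg(y)$ and
\[
\frac{2(p_--p_+)}{bp}=\psi(y)+O(b^{r-1}\log^3n).
\]
Given $N$, the count $N_-$ is binomial. Also $E[N^{-1}I\{N\ge1\}]+\mathbb P(N=0)\le C/(np)$ and $\psi(y)^2\le b^{-2}$. Truncation can only reduce the error, so
\[
E(s(y)-\psi(y))^2\le Cb^{2r-2}\log^6n+\frac C{nb^3g(y)} .
\]
The integral of this bound against $g$ is at most $Cb_n^{2r-2}\log^6n$, because $\int(1+|y|)^2g\le C$ and $(1+|y|)^{-3/2}$ is integrable. The set $\{|\psi|>\log n\}$ contributes $O(1/n)$ by Lemma \ref{lem:f}(i). The set $\{b\log n>1\}$ has probability $O(b_n^4\log^4n)$, so its remaining contribution is $O(b_n^4\log^6n)$. Thus $\|s-\psi\|_{L^2(g)}=\OP(\kappa_n)$.

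Now add $U\arctan y$ to $s(y)$, with $U$ uniform on $(0,1/n)$. This does not affect the rate. For $y\ne y'$ the values at $y$ and $y'$ coincide for at most one $U$. By Fubini's theorem all level sets are almost surely null.

Let $F$ be the distribution function of $s$ under $g$. Let $\hat F$ be its empirical version from the second half of the sample. The inequality $(x-x')^2\le4|\int_x^{x'}|u|\,du|$ gives $W_2^2(\hat F,F)\le4\int|u|\,|\hat F-F|(u)\,du$. Further, $\sqrt{F(1-F)}(u)$ vanishes for $|u|>1+\log n$ and is at most $Ce^{-cu^2}+2\|s-\psi\|_{L^2(g)}/|u|$. Therefore $W_2^2(\hat F,F)=\OP(n^{-1/2})$, and $W_2(\hat F,\nu^f)=\OP(\kappa_n)$. Choose $\nu$ in a countable $W_2$-dense subset of $\mathcal N_n$, minimizing $W_2(\nu,\hat F)$ up to $1/n$. Lemma \ref{lem:f}(iii) gives $W_2(\nu,\nu^f)=\OP(\kappa_n)$.

Finally apply this construction to $(e_i-e_1)_{i\ge2}$. Given $e_1$, this is an iid sample from $f$ with a shift of order $\OP(1)$. Let $\hat J$ be the variance of the resulting $\nu$. It is shift-invariant, and $|\hat J^{1/2}-J_f^{1/2}|\le W_2(\nu,\nu^f)$.
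\epf

\begin{thebibliography}{99}\small
\bibitem[Ambrosio et~al.(2008)]{AGS} Ambrosio, L., Gigli, N. and Savar\'e, G. (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser.
\bibitem[Bell and Doksum(1965)]{BD} Bell, C.B. and Doksum, K.A. (1965). Some new distribution-free statistics. \emph{Ann. Math. Statist.} 36, 203--214.
\bibitem[Bickel(1982)]{Bi} Bickel, P.J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\bibitem[Brown and Low(1996)]{BL} Brown, L.D. and Low, M.G. (1996). Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.} 24, 2384--2398.
\bibitem[Brown and Zhang(1998)]{BZ} Brown, L.D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. \emph{Ann. Statist.} 26, 279--287.
\bibitem[Cai et~al.(2018)]{CZZ} Cai, T.T., Zhang, L. and Zhou, H.H. (2018). Adaptive functional linear regression via functional principal component analysis and block thresholding. \emph{Statist. Sinica} 28, 2455--2468.
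\bibitem[Cai and Zhou(2009)]{CZ} Cai, T.T. and Zhou, H.H. (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. \emph{Ann. Statist.} 37, 3204--3235.
\bibitem[Carter(2007)]{Ca} Carter, A.V. (2007). Asymptotic approximation of nonparametric regression experiments with unknown variances. \emph{Ann. Statist.} 35, 1644--1673.
\bibitem[Chatterjee(2007)]{Ch} Chatterjee, S. (2007). Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138, 305--321.
\bibitem[Davidson and Szarek(2001)]{DS} Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces I}, 317--366. North-Holland.
\bibitem[Grama and Nussbaum(2002)]{GN} Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. \emph{Math. Methods Statist.} 11, 1--36.
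\bibitem[Hallin and Werker(2003)]{HW} Hallin, M. and Werker, B.J.M. (2003). Semi-parametric efficiency, distribution-freeness and invariance. \emph{Bernoulli} 9, 137--165.
\bibitem[Han and Niles-Weed(2024)]{HN} Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\bibitem[Imaizumi and Kato(2019)]{IK} Imaizumi, M. and Kato, K. (2019). A simple method to construct confidence bands in functional linear regression. \emph{Statist. Sinica} 29, 2055--2081.
\bibitem[Koltchinskii and Mendelson(2015)]{KM} Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.} 2015, 12991--13008.
\bibitem[Le~Cam and Yang(2000)]{LY} Le Cam, L. and Yang, G.L. (2000). \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer.
\bibitem[Ledoux et~al.(2015)]{LNP} Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25, 256--306.
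\bibitem[Meister(2011)]{Me} Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. \emph{Ann. Statist.} 39, 1471--1495.
\bibitem[Neumeyer and Selk(2025)]{NS} Neumeyer, N. and Selk, L. (2025). Goodness-of-fit testing for the error distribution in functional linear models. arXiv:2511.23137.
\bibitem[Nussbaum(1996)]{Nu} Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24, 2399--2430.
\bibitem[Rei{\ss}(2008)]{Re} Rei{\ss}, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. \emph{Ann. Statist.} 36, 1957--1982.
\bibitem[Yuan and Cai(2010)]{YC} Yuan, M. and Cai, T.T. (2010). A reproducing kernel Hilbert space approach to functional linear regression. \emph{Ann. Statist.} 38, 3412--3444.
\bibitem[Zhai(2018)]{Zh} Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170, 821--845.
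\end{thebibliography}

\end{document}
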